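# Large Dimensional SVM Through an Exact Chi-Square Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the formulas of Mai and Couillet for the asymptotic performance of hard- and soft-margin support vector machines on a Gaussian mixture with class-dependent spiked covariances. The proof rests on one exact identity. For a convex set stable under dilation, the squared distance from a Gaussian vector to the set is chi-square distributed, with degrees of freedom equal to the number of extra Gaussian features needed to reach the set. This identity follows from a change of variables on the circle. With the law of large numbers, it reduces both machines to one deterministic convex program, whose optimality conditions are the announced equations. The argument also gives almost sure convergence, uniqueness of the solution, and the behavior of the classifier when there is no solution.

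## 1. Introduction

When the sample size $n$ and the dimension $p$ are comparable, the support vector machine (SVM) is hard to analyze because its hyperplane depends implicitly on every training point. Its limiting error was computed by the replica method in (Huang, 2017). It was then computed in (Mai & Couillet) for unbalanced classes with different spiked covariances, by the leave-one-out method of (El Karoui et al., 2013). The latter derivation is heuristic: it assumes, for instance, that deleting a sample changes the status of no other support vector.

Rigorous analyses have relied on two general theories. The more direct one is the convex Gaussian min-max theorem (Stojnic, 2013; Thrampoulidis et al., 2015), which combines the comparison inequality of (Gordon, 1988) with minimax duality on compact sets. It is applied in (Kammoun & Alouini, 2020) to isotropic classes, through families of truncated min-max problems and with separate treatments of the two margins. It is extended to unequal covariances in (Akhtiamov et al., 2024). The other theory is approximate message passing, applied to general mixtures in (Loureiro et al., 2021) under the assumption that the limiting equations have a unique solution.

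This article proves Theorem 1 of (Mai & Couillet) in its full generality without either theory.[^1] It uses no Gaussian comparison, minimax exchange, concentration of measure or random matrix estimate, and it treats both margins at once. The whole high dimensional difficulty is resolved by Proposition 1, whose proof is an exact computation in the plane. Beyond elementary probability and convexity, we quote only the Lagrange multiplier theorem and the characterization of Wasserstein convergence.

Several ingredients have antecedents. For cones, Proposition 1 amounts to the conic Steiner and Crofton formulas (McCoy & Tropp, 2014; Amelunxen et al., 2014), and in general it is akin to the Gaussian kinematic formula (Taylor, 2006). Our proof of it, which we have not seen elsewhere, combines the classical area formula for planar support functions with the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Conditioning on the informative coordinates follows (Candès & Sur, 2020). Limit programs in which overfitting appears as an $L^2$-bounded correction occur in (Montanari & Zhou, 2022; Lyu et al., 2025).

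Section 2 develops the argument. Section 3 states the theorem, completes its proof and comments on it.

[^1]: Two misprints in the original equations must be corrected, and the original statement presupposes that the equations have a solution. Both points are addressed in Section 3.

## 2. Technical Aspects

### 2.1. System Model

The samples are independent. For $k\in\{1,2\}$, class $\mathcal C_k$ contains $n_k$ of them, with label $y_i=(-1)^k$ and

$$x_i\sim\mathcal N\big((-1)^k\mu,\,C_k\big),\qquad C_k=\sigma^2I_p+\sigma^2\sum_{d=1}^m l_{[k]d}^2\,v_dv_d^{\mathsf T},\tag{1}$$

where $v_1,\dots,v_m$ are orthonormal. As in (Mai & Couillet), the means have been centered by a translation. The parameters $\sigma,m,l_{[k]d}$ are fixed, $n_k/p\to\alpha_k>0$, and $\alpha=\alpha_1+\alpha_2$.

Complete the $v_d$ into an orthonormal basis in which $\mu=\sigma\rho\sum_{d=1}^{m+1}s_dv_d$, with $\rho=\|\mu\|/\sigma$ and $\|s\|=1$. Set $l_{[k]m+1}=0$. The quantities $\rho$ and $s$ may depend on $p$ provided they converge, and the same letters denote their limits. If $\|\mu\|$ is merely bounded, the results apply along every subsequence on which they converge.

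Throughout, $z$ is a standard normal variable, $Q(x)=\mathbb P(z>x)$ and $x_+=\max\{x,0\}$.

### 2.2. Technical Arguments

#### 2.2.1. Optimization Problem

With $D(x)=\beta^{\mathsf T}x+\beta_0$, the SVM solves

$$\min_{\beta,\beta_0}\ \frac12\|\beta\|^2+\frac\tau n\sum_{i=1}^n\big(1-y_iD(x_i)\big)_+.\tag{2}$$

The soft margin has $0<\tau<\infty$. The hard margin is the case $\tau=\infty$, with the convention $\infty\cdot0=0$.

Split the coordinates of $\sigma\beta$ in the basis $(v_d)$ into $t\in\mathbb R^{m+1}$ and $w\in\mathbb R^N$, where $N=p-m-1$. Put $\theta=(t,\beta_0)$. The vector of margins $(y_iD(x_i))_i$ is then $H\theta+Zw$. Here $Z$ is an $n\times N$ standard Gaussian matrix independent of $H$, and $H$ has rows

$$h_i=\Big(\big(\rho s_d+\sqrt{1+l_{[k]d}^2}\;z_{id}\big)_{d\le m+1},\ y_i\Big),\qquad i\in\mathcal C_k,\tag{3}$$

with independent standard normal $z_{id}$. Moreover,

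$$\beta^{\mathsf T}\mu=\rho\,s^{\mathsf T}t,\qquad \beta^{\mathsf T}C_k\beta=\|w\|^2+\sum_{d=1}^{m+1}(1+l_{[k]d}^2)t_d^2.\tag{4}$$

Let $A_\xi=\{x\in\mathbb R^n:\frac1n\sum_i(1-x_i)_+\le\xi\}$. Call $u=(\theta,\omega,\xi)\in\mathbb R^{m+2}\times[0,\infty)^2$ *attainable* if $H\theta+Zw\in A_\xi$ for some $\|w\|\le\omega$. Any solution of (2) gives a point $\hat u=(\theta,\|w\|,\text{mean hinge loss})$ which minimizes

$$J(u)=\tfrac12\big(\|t\|^2+\omega^2\big)+T\xi,\qquad T=\sigma^2\tau,$$

among attainable points. By (4), it suffices to find the limit of $\hat u$. We must therefore decide when the image of a ball under $Z$ meets a given convex set.

#### 2.2.2. One Feature at a Time

Call a nonempty convex set $K\subset\mathbb R^n$ *outward* if $\lambda K\subset K$ for all $\lambda\ge1$.[^2] Such a set satisfies

$$aK+a'K\subset a''K\qquad\text{whenever } a,a'\ge0 \text{ and } 0<a''\le a+a'.\tag{5}$$

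Let $g,g_1,g_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors. Define $K=K_0\subset K_1\subset\cdots$ by

$$K_j=\Big\{x:\ x+\sum_{i=1}^jw_ig_i\in\sqrt{1+\|w\|^2}\,K\ \text{ for some }w\in\mathbb R^j\Big\},\tag{6}$$

and let $V=\inf\{j:g\in K_j\}$. Thus $V\le j$ exactly when the matrix $[g,g_1,\dots,g_j]$ maps into $K$ some unit vector with positive first coordinate.

[^2]: Closed outward sets avoiding the origin are the pseudo-cones of (Schneider, 2023). We take $K$ to be σ-compact, as it is in the application, so that all events below are measurable.

**Proposition 1.** *If $K$ is outward, then $V<\infty$ almost surely and, with $\chi_0^2=0$,*

$$\mathbb P\big(\operatorname{dist}^2(g,K)\in\cdot\,\big)=\sum_{j\ge0}\mathbb P(V=j)\,\mathbb P(\chi_j^2\in\cdot\,).$$

For example, a subspace of codimension $j$ has $V=j$. The proof shows that, in general, each new feature removes exactly one degree of freedom. It uses a weighted form of the area formula $\int r^2=\int(f^2-f'^2)$, which relates the radial function $r$ and the support function $f$ of a planar convex body.

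**Lemma 1.** *Let $\Phi:\mathbb C\to[0,\infty)$ be convex and positively homogeneous. Put $f(\eta)=\Phi(e^{\mathrm i\eta})$ and $r(\eta)=\inf_{w\in\mathbb R}\Phi((1+\mathrm iw)e^{\mathrm i\eta})$. For $\kappa>0$ and $I(x)=\int_0^xe^{-\kappa a^2}da$,*

$$\int_0^{2\pi}r^2e^{-\kappa r^2}\,d\eta=\int_0^{2\pi}e^{-\kappa f^2}\Big[f^2e^{-\kappa f'^2}-(1-2\kappa f^2)\,f'I(f')\Big]d\eta.\tag{7}$$

*Proof.* Suppose first that $f$ is smooth and positive. The gradient of $\Phi$ at $e^{\mathrm i\eta}$ is $(f+\mathrm if')e^{\mathrm i\eta}$, whose argument is $\varphi(\eta)=\eta+\arctan(f'/f)$. The linear form defined by this gradient lies below $\Phi$ and agrees with it on the ray through $e^{\mathrm i\eta}$. That ray meets the line $(1+\mathrm i\mathbb R)e^{\mathrm i\varphi}$, on which the form is constant and equal to $\sqrt{f^2+f'^2}$. Hence

$$r(\varphi)^2=f^2+f'^2,\qquad\text{while}\qquad\varphi'=\frac{f(f+f'')}{f^2+f'^2}\ge0.$$

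Since $\varphi(\eta+2\pi)=\varphi(\eta)+2\pi$, this change of variables turns the left side of (7) into $\int e^{-\kappa(f^2+f'^2)}(f^2+ff'')\,d\eta$. The term containing $f''$ is $\int fe^{-\kappa f^2}(I(f'))'\,d\eta$. Integrating it by parts gives (7).

In general $f$ is Lipschitz, with constant $L_f$ say. Convolve it with a smooth probability density supported in $[-\epsilon,\epsilon]$ and add $(L_f+1)\epsilon$. The result $f_\epsilon$ is smooth and positive. It comes from a convex function, namely an average of rotations of $\Phi$ plus a multiple of the modulus. Since $f\le f_\epsilon\to f$, the infima $r_\epsilon$ converge pointwise to $r$. Also $f_\epsilon'\to f'$ boundedly almost everywhere. Dominated convergence gives (7). ∎

*Proof of Proposition 1.* Write $\Delta_j=\operatorname{dist}(g,K_j)$ and $q=(1+2\kappa)^{-1/2}$. The function

$$\Phi(w_0+\mathrm iw_1)=\operatorname{dist}\Big(w_0g+w_1g_1,\ \sqrt{w_0^2+w_1^2}\;K\Big)$$

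is positively homogeneous, and it is subadditive by (5) and the triangle inequality. So Lemma 1 applies to it.

For fixed $\eta$, the vectors $g^\eta=g\cos\eta+g_1\sin\eta$ and $g_1^\eta=g_1\cos\eta-g\sin\eta$ are again independent standard Gaussians, and

$$f(\eta)=\operatorname{dist}(g^\eta,K),\qquad r(\eta)=\inf_w\operatorname{dist}\big(g^\eta+wg_1^\eta,\sqrt{1+w^2}\,K\big).$$

Thus $f(\eta)$ has the law of $\Delta_0$, and $r(\eta)$ has the law of $\Delta_1$.

The distance to $K$ has a gradient of unit length outside $\overline K$ and vanishes on $K$. The boundary of a convex set is Lebesgue-null. Since $dg^\eta/d\eta=g_1^\eta$, it follows that, conditionally on $g^\eta$, the derivative $f'(\eta)$ is standard normal if $f(\eta)>0$ and is almost surely zero otherwise.

Gaussian integration by parts gives $\mathbb E[zI(z)]=\mathbb Ee^{-\kappa z^2}=q$. Taking expectations in (7) therefore yields

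$$\mathbb E\big[\Delta_1^2e^{-\kappa\Delta_1^2}\big]=\mathbb E\big[(q^{-1}\Delta_0^2-q)\,e^{-\kappa\Delta_0^2};\ \Delta_0>0\big].$$

As $\Delta_1\le\Delta_0$, this says that the two sides of

$$\mathbb E\big[e^{-\kappa\Delta_1^2};\ \Delta_0>0\big]=\sqrt{1+2\kappa}\;\mathbb E\big[e^{-\kappa\Delta_0^2};\ \Delta_0>0\big]\tag{8}$$

have the same derivative in $\kappa$. They agree at $\kappa=0$, so (8) holds.

We now iterate. Each $K_j$ is outward, by (5), the convexity of $w\mapsto\sqrt{1+\|w\|^2}$, and the inequality $\lambda\sqrt{1+\|w\|^2}\ge\sqrt{1+\|\lambda w\|^2}$ for $\lambda\ge1$. Furthermore, $K_{j+1}$ is obtained from $(K_j,g_{j+1})$ exactly as $K_1$ is obtained from $(K,g_1)$, because

$$(1+a^2)(1+\|w\|^2)=1+a^2+\big\|\sqrt{1+a^2}\,w\big\|^2.$$

Apply (8) to $K_j$, conditionally on $g_1,\dots,g_j$. The events $\{\Delta_j>0\}$ and $\{V>j\}$ coincide almost surely. Hence the numbers $a_j=\mathbb E[e^{-\kappa\Delta_j^2};V>j]\in[0,1]$ satisfy $a_j=q\,(\mathbb P(V=j+1)+a_{j+1})$, and

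$$\mathbb Ee^{-\kappa\Delta_0^2}=\mathbb P(V=0)+a_0=\sum_{j\ge0}q^j\,\mathbb P(V=j).$$

Letting $\kappa\downarrow0$ shows that $V<\infty$ almost surely. Since $q^j=\mathbb Ee^{-\kappa\chi_j^2}$, uniqueness of Laplace transforms concludes the proof. ∎

This answers the question of Section 2.2.1.

**Corollary 1.** *Let $A\subset\mathbb R^n$ be nonempty, closed and convex, let $\bar\omega>0$, and write $Z=[g,g_1,\dots,g_{N-1}]$. Put*

$$\mathcal E=\{Zw\in A\text{ for some }0<\|w\|\le\bar\omega\},\qquad\Delta=\inf_{0<\omega\le\bar\omega}\frac{\operatorname{dist}(\omega g,A)}{\omega}.$$

*For $N$ larger than an absolute constant,*

$$\mathbb P(\mathcal E)\le6\,\mathbb P(\Delta^2\le N),\qquad\mathbb P(\mathcal E^c)\le3\,\mathbb P(\Delta^2\ge N).\tag{9}$$

*Proof.* The set $K=\bigcup_{0<\omega\le\bar\omega}A/\omega$ is outward, and $\Delta=\operatorname{dist}(g,K)$. The event $\mathcal E$ says that $Z$ maps some unit vector into $K$. Therefore

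$$\mathbb P(V<N)\le\mathbb P(\mathcal E)\le2\,\mathbb P(V<N).$$

For the second inequality, replace $Z$ by $ZO$, which has the same law when $O$ is an independent uniform orthogonal matrix. A unit solution $w$ for $Z$ gives the solution $O^{\mathsf T}w$ for $ZO$, and its first coordinate is positive with probability $1/2$.

By the central limit theorem, $\mathbb P(\chi_N^2\le N)$ and $\mathbb P(\chi_N^2\ge N)$ both exceed $1/3$ for large $N$. Since $\chi_j^2$ increases stochastically with $j$, Proposition 1 gives $\mathbb P(\Delta^2\le N)\ge\frac13\mathbb P(V<N)$ and $\mathbb P(\Delta^2\ge N)\ge\frac13\mathbb P(V\ge N)$. ∎

#### 2.2.3. The Limit Program

Corollary 1 replaces $Zw$ by a Gaussian vector $\omega g$ plus a free correction of length at most $\omega\sqrt N$. Only a law of large numbers remains to be applied.

Let $h$ be distributed as in (3), with a random label $y$ equal to $(-1)^k$ with probability $\alpha_k/\alpha$. Take $z$ independent of $h$ and put

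$$X=X_{\theta,\omega}=1-h^{\mathsf T}\theta-\omega z.$$

We always have $\mathbb P(X>0)>0$, since either $X$ is a nondegenerate Gaussian in each class or $X=1-y\beta_0$.

For a square integrable variable $Y$ and $\xi\ge0$, define

$$\delta(Y,\xi)=\min\big\{\|c\|_{L^2}:\ \mathbb E(Y-c)_+\le\xi\big\}.$$

This function is jointly convex and nonincreasing in $\xi$. It has three further properties.

- The minimum is attained and is right-continuous in $\xi$. Indeed, the constraint sets are nested, closed and convex, and balls of $L^2$ are weakly compact.
- It depends only on the law of $Y$: replace $c$ by $\mathbb E[c\mid Y]$ and use Jensen's inequality.
- It is 1-Lipschitz in $Y\in L^2$: replace $c$ by $c+Y'-Y$.

Consequently $\Lambda(u)=\sqrt\alpha\,\delta(X_{\theta,\omega},\xi)$ is convex and lower semicontinuous. The limit program is

$$\min J(u)\quad\text{subject to}\quad\Lambda(u)\le\omega.\tag{10}$$

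Call $u$ *feasible* if $\Lambda(u)\le\omega$, and *strictly feasible* if $\Lambda(u)<\omega$.

For the soft margin, taking $\omega>0$ and $\xi=\mathbb EX_+$ gives a strictly feasible point of finite cost. For the hard margin, finite cost means $\xi=0$, and then $\Lambda(u)=\sqrt\alpha\|X_+\|_{L^2}>0$. Feasibility thus requires $\omega>0$ and, with $\theta=\omega\theta'$, reads $\alpha\,\mathbb E(1/\omega-h^{\mathsf T}\theta'-z)_+^2\le1$. The left side decreases strictly with $\omega$. So a feasible point with $\xi=0$ exists if and only if a strictly feasible one does, and this happens if and only if

$$\alpha<\alpha_{\rm th}:=\Big[\inf_\theta\mathbb E(-h^{\mathsf T}\theta-z)_+^2\Big]^{-1}.\tag{11}$$

The threshold depends on $\alpha_1,\alpha_2$ only through their ratio.

**Lemma 2.** *(a) Each strictly feasible point is almost surely attainable for all large $p$.*

*(b) Almost surely, whenever $(\theta,\omega,\xi)$ is a limit of attainable points along a sequence $p\to\infty$, the point $(\theta,\omega',\xi)$ is feasible for some $\omega'\in[0,\omega]$.*

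*Proof.* Put $\Lambda_p(u)=\operatorname{dist}(H\theta+\omega g,A_\xi)/\sqrt N$. We first show that, for every bounded set $S$ and every $\epsilon>0$,

$$\mathbb P\Big(\sup_S|\Lambda_p-\Lambda|>\epsilon\Big)=O(p^{-2}).\tag{12}$$

Let $P$ be the law of $(h,z)$, and let $\hat P$ be the empirical law of the rows of $[H,g]$. By definition, $\Lambda_p(u)$ is $\sqrt{n/N}\,\delta(X_{\theta,\omega},\xi)$ computed under $\hat P$. By the last two properties of $\delta$, its values under $\hat P$ and $P$ differ by at most $\|(\theta,\omega)\|\,W_2(\hat P,P)$, where $W_2$ is the quadratic Wasserstein distance.

Convergence in $W_2$ is equivalent to weak convergence together with convergence of the second moment (Villani, 2009, Theorem 6.9). Weak convergence can be tested on countably many bounded continuous functions. Hence $W_2(\hat P,P)$ is below a prescribed level once finitely many of these functions, and $\|\cdot\|^2$, have empirical means close enough to their $P$-means. By the fourth moment bound for independent sums, each such condition fails with probability $O(p^{-2})$. This proves (12).

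We now apply (9) conditionally on $H$.

(a) Take $A=A_\xi-H\theta$ and $\bar\omega=\omega$, so that $\Delta\le\sqrt N\Lambda_p(u)/\omega$. The point $u$ fails to be attainable with probability at most $3\,\mathbb P(\Lambda_p(u)\ge\omega)=O(p^{-2})$. Apply the Borel–Cantelli lemma.

(b) Consider a box $S=\Theta\times[0,\bar\omega]\times[0,\bar\xi]$ containing no feasible point, where $\Theta$ is a closed ball and $\bar\omega,\bar\xi>0$. By compactness, $\Lambda\ge\omega+2\epsilon$ on $S$ for some $\epsilon>0$. Take $A=A_{\bar\xi}-H\Theta$. By (12), with probability $1-O(p^{-2})$,

$$\operatorname{dist}(\omega g,A)\ge\sqrt N(\omega+\epsilon)\qquad\text{for all }\omega\in[0,\bar\omega],$$

and then $0\notin A$ and $\Delta^2>N$. The box contains an attainable point only if $0\in A$ or $\mathcal E$ occurs. By (9), this has probability $O(p^{-2})$. Almost surely, therefore, every such box with rational parameters eventually contains no attainable point.

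Now suppose that no $(\theta,\omega',\xi)$ with $\omega'\le\omega$ is feasible. The compact set $\{\theta\}\times[0,\omega]\times[0,\xi]$ then misses the closed feasible set. So one of the rational boxes above is a neighborhood of $(\theta,\omega,\xi)$ in the parameter space, and this point is not a limit of attainable points. ∎

**Proposition 2.** *Assume $\tau<\infty$ or $\alpha<\alpha_{\rm th}$. Almost surely, $\hat u$ exists for large $p$ and is bounded, and each of its limit points solves (10).*

*Proof.* Let $J^*$ be the infimum in (10). By convexity, it is approached by a sequence of strictly feasible points. Lemma 2(a) then shows that (2) is eventually solvable and that $\limsup J(\hat u)\le J^*$.

This bounds every coordinate of $\hat u$ except $\beta_0$. Averaging the hinge losses over $\mathcal C_k$ gives

$$(-1)^k\beta_0\ge1-\frac n{n_k}\hat\xi-\|\beta\|\,\|\bar x_k\|,\qquad k=1,2,\tag{13}$$

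where $\hat\xi$ is the mean hinge loss and $\bar x_k$ is the empirical class mean. The norm $\|\bar x_k\|$ is almost surely bounded, since $\|\bar x_k-(-1)^k\mu\|^2\le\|C_k\|\chi_p^2/n_k$. So $\beta_0$ is bounded too.

Let $u$ be a limit point, and let $u'=(\theta,\omega',\xi)$ be the feasible point given by Lemma 2(b). Then $J^*\le J(u')\le J(u)\le J^*$. This forces $\omega'=\omega$, so $u$ solves (10). ∎

#### 2.2.4. Statistics of the Limiting Hyperplane

To a pair $(\theta,\omega)$ with $\omega>0$, associate $e_{[k]}>0$ and $\gamma_k$ through

$$e_{[k]}^2=\omega^2+\sum_{d=1}^{m+1}(1+l_{[k]d}^2)t_d^2,\qquad e_{[k]}\gamma_k=\rho\,s^{\mathsf T}t+(-1)^k\beta_0-1.\tag{14}$$

In class $k$, the variable $X$ then has the law of $e_{[k]}(z-\gamma_k)$. For $B\in(0,\infty]$, let $\psi(x,B)=\max\{0,\min\{x,B\}\}$ and

$$\begin{aligned}
F_k&=\mathbb E\,\psi(z-\gamma_k,B/e_{[k]}), & M&=\rho\sum_k\alpha_ke_{[k]}F_k,\\
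G_k&=\mathbb E\,\psi^2(z-\gamma_k,B/e_{[k]}), & L&=\sum_k\alpha_ke_{[k]}^2G_k,\\
R_k&=\alpha_k\big[Q(\gamma_k)-Q(\gamma_k+B/e_{[k]})\big], & R&=R_1+R_2.
\end{aligned}\tag{15}$$

From now on, $B=\infty$ for the hard margin and $0<B<\infty$ for the soft margin.

**Proposition 3.** *Assume $\tau<\infty$ or $\alpha<\alpha_{\rm th}$. Then (10) has a unique solution. A pair $(\theta,\omega)$ with $\omega>0$ belongs to this solution if and only if, for some $B$,*

$$t_d=\frac{Ms_d}{1+l_{[1]d}^2R_1+l_{[2]d}^2R_2},\qquad\omega^2=L,\qquad\alpha_1e_{[1]}F_1=\alpha_2e_{[2]}F_2,\tag{16}$$

*and, for the soft margin, $B=T(1-R)/\alpha$. If the solution has $\omega=0$, then $\tau<\infty$, $\alpha_1\ne\alpha_2$, $t=0$ and $\beta_0=\operatorname{sign}(\alpha_2-\alpha_1)$.*

*Proof.* Solutions exist by Proposition 2. They share the same $(t,\omega)$, because $J$ is strictly convex in these variables. Unfolding the definition of $\delta$, program (10) reads

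$$\min_{\theta,\,\omega,\,c\in L^2}\ \tfrac12(\|t\|^2+\omega^2)+T\,\mathbb E(X-c)_+\quad\text{subject to}\quad\sqrt\alpha\,\|c\|_{L^2}\le\omega.$$

*Optimality conditions for $\omega>0$.* Work on the convex set of finite-cost points with $\omega>0$. A point that is optimal there is globally optimal, by comparison with midpoints. On this set the constraint takes the convex form $\Gamma:=\frac12(\alpha\mathbb Ec^2/\omega-\omega)\le0$, and $\Gamma<0$ somewhere.

The multiplier theorem for convex programs (Luenberger, 1969, §§8.3–8.4) therefore applies. It states that a feasible point is optimal if and only if, for some $\lambda\ge0$, it minimizes the cost plus $\lambda\Gamma$ and has $\lambda\Gamma=0$. The same $\lambda$ then serves all optimal points. The cost alone has no minimizer with $\omega>0$, so $\lambda>0$ and $\alpha\mathbb Ec^2=\omega^2$.

Put $\nu=\lambda/\omega$. Minimizing $T(X-c)_++\nu\alpha c^2/2$ pointwise gives

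$$c=\psi(X,B),\qquad B=T/(\nu\alpha).$$

After this minimization, the Lagrangian is a convex $C^1$ function of $(\theta,\omega)$, whose gradient is computed with $c$ held fixed. Optimality is thus equivalent to the existence of $\nu>0$ such that

$$\alpha\mathbb Ec^2=\omega^2,\qquad(t,0)=\nu\alpha\,\mathbb E[ch],\qquad\omega=\nu\big(\alpha\mathbb E[cz]+\omega\big).\tag{17}$$

*Evaluation.* For $c=\psi(X,B)$ and $d\le m+1$, the definitions and Gaussian integration by parts in each class give

$$\begin{aligned}
\alpha\mathbb Ec^2&=L, & \alpha\mathbb E\big[c\,[h]_d\big]&=Ms_d-\big(R+l_{[1]d}^2R_1+l_{[2]d}^2R_2\big)t_d,\\
\alpha\mathbb E[cz]&=-R\omega, & \alpha\mathbb E[cy]&=\alpha_2e_{[2]}F_2-\alpha_1e_{[1]}F_1.
\end{aligned}$$

The last equation of (17) is therefore $\nu(1-R)=1$. The equations (16) say exactly that $\alpha\mathbb Ec^2=\omega^2$ and $\alpha\mathbb E[ch]=(1-R)(t,0)$.

The claimed equivalence follows once we check that the stated conditions force $R<1$, so that $\nu=1/(1-R)$ is positive. For the soft margin this follows from $B>0$. For the hard margin we have $c^2=cX$, so (16) gives

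$$\omega^2=\alpha\mathbb E[cX]=\alpha\mathbb Ec-(1-R)\|t\|^2+R\omega^2.$$

That is, $(1-R)(\omega^2+\|t\|^2)=\alpha\mathbb Ec>0$.

*Uniqueness for $\omega>0$.* All solutions share $t,\omega,\lambda$, hence also $B$. The equation $\mathbb E[y\,\psi(X,B)]=0$ then determines $\beta_0$, since its left side has derivative $-R/\alpha<0$ in $\beta_0$. The optimal cost determines $\xi$.

*The case $\omega=0$.* Here $c=0$, and $\tau<\infty$ by Section 2.2.3. Keep $\theta$ fixed and move along the feasible path $\omega=\epsilon$, $c=\epsilon/\sqrt\alpha$. If $\mathbb P(X=0)=0$, the cost has right derivative $-T\,\mathbb P(X>0)/\sqrt\alpha<0$ at $\epsilon=0$, which contradicts optimality. So $X$ has an atom at zero, which means that $t=0$ and $\beta_0=\pm1$.

For $t=0$, $\omega=0$ and $|\beta_0|\le1$, the cost is $T(1-\beta_0(\alpha_2-\alpha_1)/\alpha)$. If $\alpha_1=\alpha_2$, then $\beta_0=0$ would also be optimal, which has just been excluded. Hence $\alpha_1\neq\alpha_2$ and $\beta_0=\operatorname{sign}(\alpha_2-\alpha_1)$. ∎

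## 3. Main Results

### 3.1. Asymptotic Performance

Part (i) below is the theorem of Mai and Couillet, whose $b_u$ is our $B$. Parts (ii) and (iii) describe the cases in which its constants are not defined.

**Theorem 1.** *Under the model of Section 2.1 and with the notation (15), consider the system*

$$\rho M\sum_{d=1}^{m+1}\frac{s_d^2}{1+l_{[1]d}^2R_1+l_{[2]d}^2R_2}=\frac{e_{[1]}\gamma_1+e_{[2]}\gamma_2+2}{2},\tag{18}$$

$$M^2\sum_{d=1}^{m+1}\frac{s_d^2(1+l_{[k]d}^2)}{\big(1+l_{[1]d}^2R_1+l_{[2]d}^2R_2\big)^2}+L=e_{[k]}^2,\qquad k=1,2,\tag{19}$$

$$\alpha_1e_{[1]}F_1=\alpha_2e_{[2]}F_2,\tag{20}$$

*in the unknowns $\gamma_k\in\mathbb R$ and $e_{[k]}>0$. For the hard margin, $B=\infty$. For the soft margin, $B\in(0,\infty)$ is a further unknown, subject to*

$$\frac{\sigma^2\tau}{\alpha}(1-R_1-R_2)=B.\tag{21}$$

*(i) The system has at most one solution. When it has one, any solution $(\beta,\beta_0)$ of (2) satisfies, almost surely,*

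$$\sqrt{\beta^{\mathsf T}C_k\beta}\to e_{[k]},\qquad\frac{\beta^{\mathsf T}\mu-1+(-1)^k\beta_0}{\sqrt{\beta^{\mathsf T}C_k\beta}}\to\gamma_k.$$

*For an independent test point $\tilde x_k$ of class $k$, and with $\zeta_k=\gamma_k+1/e_{[k]}$,*

$$\mathbb P[D(\tilde x_1)<0]\to1-Q(\zeta_1),\qquad\mathbb P[D(\tilde x_2)>0]\to1-Q(\zeta_2).$$

*These two limits hold unconditionally, and also almost surely given the training data.*

*(ii) The hard-margin system has a solution if and only if $\alpha<\alpha_{\rm th}$. Otherwise $\|\beta\|\to\infty$ almost surely, with the convention that $\|\beta\|=\infty$ for nonseparable data.*

*(iii) If the soft-margin system has no solution, then $\alpha_1\ne\alpha_2$ and, almost surely, $\|\beta\|\to0$ and $\beta_0\to\operatorname{sign}(\alpha_2-\alpha_1)$.*

*Proof.* Substituting (16) into (14) gives (18)–(20). Conversely, given a solution of the system, define $t$ and $\omega>0$ by (16), and put $\beta_0=(e_{[2]}\gamma_2-e_{[1]}\gamma_1)/2$. Equations (18) and (19) then say that (14) holds. The system is thus equivalent to the conditions of Proposition 3.

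Suppose that $\tau<\infty$ or $\alpha<\alpha_{\rm th}$. By Propositions 2 and 3, $\hat u$ converges almost surely to the unique solution $u^*$ of (10), and the system is solvable exactly when $\omega^*>0$. The case $\omega^*=0$ occurs only for the soft margin and gives (iii).

If $\omega^*>0$, then (14) determines $e_{[k]}$ and $\gamma_k$. For the soft margin, the equation $L=\omega^{*2}$ determines $B$, since $L$ increases strictly with $B$. This proves uniqueness. The first two limits in (i) follow by comparing (4) with (14). Given the training data, $(-1)^kD(\tilde x_k)$ is Gaussian with mean $\beta^{\mathsf T}\mu+(-1)^k\beta_0$ and variance $\beta^{\mathsf T}C_k\beta$. The conditional probability that it is positive therefore tends to $1-Q(\zeta_k)$. Dominated convergence gives the unconditional limit.

Suppose finally that $\tau=\infty$ and $\alpha\ge\alpha_{\rm th}$, so that no point with $\xi=0$ is feasible. A solution of the system would provide such a point, since $\alpha\mathbb EX_+^2=L=\omega^2$. A bounded subsequence of $\|\beta\|$ would also provide one, by (13) and Lemma 2(b). This completes (ii). ∎

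### 3.2. Remarks

#### 3.2.1. The Printed Equations

System (18)–(21) differs from the one printed in (Mai & Couillet) in two places. In both, their own computations support the version proved here.

First, the leading factor $\rho$ in (18) is missing from their equations (24) and (28). It appears when their equation (18) is inserted into their expression for $\beta^{\mathsf T}\mu$. Second, their equation (44) has $Q(\gamma_qb_u/e_{[q]})$ in place of $Q(\gamma_q+b_u/e_{[q]})$. The sum appears correctly in their Corollary 1.

#### 3.2.2. Degenerate Soft Margin

That an SVM can return $\beta=0$ is known from (Rifkin et al., 1999). Case (iii) does occur in the present model, so the proviso in (i) cannot be dropped.

Take $\mu=0$ and $\alpha_1<\alpha_2$. Let $\phi=1$ in class 1 and $\phi=\mathbf 1_{\{z<a\}}$ in class 2, where $\mathbb P(z<a)=\alpha_1/\alpha_2$. Then $\mathbb E[\phi h]=0$ and $\mathbb E[\phi z]<0$. Every feasible $(\theta,\omega,c)$ satisfies

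$$\mathbb E(X-c)_+\ge\mathbb E[\phi(X-c)]\ge\frac{2\alpha_1}{\alpha}+\omega\Big(|\mathbb E[\phi z]|-\frac1{\sqrt\alpha}\Big).$$

For large $\alpha$ at fixed class proportions, the right side is at least $2\alpha_1/\alpha$. This is the hinge loss at $t=0$, $\omega=0$, $\beta_0=1$, so that point solves (10).

## 4. Conclusion

The dependence of the SVM hyperplane on individual samples need not be tracked. It is enough to know when the Gaussian image of a ball meets a convex set, and a planar computation shows that each feature removes exactly one chi-square degree of freedom from the distance to that set. The performance formulas for both margins are then the first-order conditions of a single convex program. Corollary 1 makes no reference to the hinge loss, so it is also available for other ridge-penalized convex losses.

## References

Akhtiamov, D., Bosch, D., Ghane, R., Varma, K. N., and Hassibi, B. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356, 2024.

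Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3(3), 2014.

Candès, E. J. and Sur, P. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics*, 48(1), 2020.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110(36), 2013.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 1988.

Huang, H. Asymptotic behavior of support vector machine for spiked population model. *Journal of Machine Learning Research*, 18(45), 2017.

Kammoun, A. and Alouini, M.-S. On the precise error analysis of support vector machines. arXiv:2003.12972, 2020.

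Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborová, L. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791, 2021.

Luenberger, D. G. *Optimization by Vector Space Methods*. Wiley, 1969.

Lyu, J., Zhou, K., and Zhong, Y. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

Mai, X. and Couillet, R. Statistical analysis and improvement of large dimensional SVM. Manuscript.

McCoy, M. B. and Tropp, J. A. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51(4), 2014.

Montanari, A. and Zhou, K. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

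Rifkin, R., Pontil, M., and Verri, A. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, 1999.

Schneider, R. Pseudo-cones. arXiv:2305.00452, 2023.

Stojnic, M. Another look at the Gardner problem. arXiv:1306.3979, 2013.

Taylor, J. E. A Gaussian kinematic formula. *Annals of Probability*, 34(1), 2006.

Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: a precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
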